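# Persuading Without a Clue at an Additive Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a sender who repeatedly persuades a receiver while knowing neither the prior nor the receiver's utilities. With $d$ states, $n$ actions, $B$-bit data and $T$ rounds, the best known regret bound is $\widetilde O\big(\binom{d+n}{d}n^{3/2}d^3\sqrt{BT}\big)$, due to Bacchiocchi et al. (2024). We improve it to
$$O\big(\sqrt{dT}+ndB+K\log^2K\big),\qquad K:=\binom{n+\lfloor d/2\rfloor}{n}.$$
The coefficient of $\sqrt T$ thus drops from exponential to $\sqrt d$. The exponential term becomes additive and smaller: for fixed $d$, it is $\widetilde O(n^{\lfloor d/2\rfloor})$. Our lower bounds show that the first two terms are optimal up to constants, and the third up to the factor $\log^2K$, which cannot be removed entirely. The algorithm solves an optimistic linear program whose loss in each round is charged to the probability of learning something in that round. It also improves the sample complexity of the associated PAC problem.

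## 1 Introduction

In *Bayesian persuasion* (Kamenica and Gentzkow, 2011), a sender observes a state of nature and reveals part of it to a receiver, who then acts. The sender's instrument is a *signaling scheme*, a randomized map from states to signals announced in advance. Designing a good scheme requires the prior and the receiver's utilities, and a sender often has neither.

Bacchiocchi et al. (2024) showed that such a sender can still learn from the receiver's actions, with regret $\widetilde O\big(\binom{d+n}{d}n^{3/2}d^3\sqrt{BT}\big)$. They also proved lower bounds of $2^{\Omega(d)}$ (for $n=d+2$) and $\Omega(\sqrt T)$. These come from different instances, so they force only the *sum* of the two quantities, whereas the upper bound is their *product*.

### 1.1 Original contributions

We show that the sum is the right answer. In the same model, and with no further assumption, we obtain regret $O(\sqrt{dT}+ndB+K\log^2K)$ (Theorem 1).

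For $n,d\ge3$ and $B$ not too small, we prove a lower bound of $\Omega(\sqrt{dT}+ndB+K)$ once $T\ge ndB+dK$ (Theorem 2). We also show that the last term sometimes needs an extra factor $\log K/\log\log K$ (Theorem 3). Finally, we derive an improved PAC bound (Theorem 4).

Our results concern regret and samples only. The algorithm enumerates candidate receivers, and it is not computationally efficient.

### 1.2 Related works

The closest work is that of Bacchiocchi et al. (2024), and we know of no later improvement in their model. We use their representation of schemes by *slices*. Our lower bounds build on two of their devices: hiding a valuable action at a single posterior, and changing the prior without changing any best response.

Other works give the sender more knowledge. Castiglioni et al. (2020) assume a known prior and a known list of receiver types. Zu et al. (2021) and Li and Lin (2025, 2026) learn a prior or a receiver's belief when utilities are known. Pan et al. (2026) learn a scalar updating bias, also with known utilities. As we do, they embed probes in a good scheme and compare its loss with the probability of an informative signal. Vurankaya and Topcu (2026) study a different model, with a privately informed binary-action receiver.

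Learning best-response regions by locating their boundaries and checking their vertices comes from Stackelberg games (Letchford et al., 2009; Peng et al., 2019; Bacchiocchi et al., 2025; Bollini et al., 2026). We also use the halving algorithm (Littlestone, 1988), optimism in the style of R-max (Brafman and Tennenholtz, 2002), the price interpretation of duality in persuasion (Dworczak and Martini, 2019), the upper bound theorem (McMullen, 1970), and cyclic polytopes (Gale, 1963).

## 2 Preliminaries

### 2.1 Bayesian persuasion

There are a set $\Theta$ of $d\ge2$ states, a full-support prior $\mu$, and a set $\mathcal A$ of $n\ge2$ actions. The receiver's and sender's utilities are $u_\theta(a)$ and $u^{\rm s}_\theta(a)$, both in $[0,1]$. As in Bacchiocchi et al. (2024), no two actions give the receiver the same utility in every state.

The *slice* of a signal $s$ under a scheme $\phi$ is the vector $(\phi_\theta(s))_{\theta\in\Theta}$. We identify a scheme with a finite family of slices in $\mathbb R^d_+$ that sum to $\mathbf 1$. A slice $x$ is sent with probability $\mu\cdot x$. We write $\Delta:=\{x\ge0:\mathbf 1\cdot x=1\}$ for the set of normalized slices.

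Let $w_a:=(\mu_\theta u_\theta(a))_\theta$ and $v_a:=(\mu_\theta u^{\rm s}_\theta(a))_\theta$. For nonempty $S\subseteq\mathcal A$, define
$$\mathrm{BR}_S(x):=\arg\max_{a\in S}w_a\cdot x,\qquad C^S_a:=\{x\in\Delta:a\in\mathrm{BR}_S(x)\}.$$
We omit $S$ when $S=\mathcal A$. The receiver plays in $\mathrm{BR}(x)$ and breaks ties in the sender's favor. A slice therefore contributes
$$U(x):=\max_{a\in\mathrm{BR}(x)}v_a\cdot x\in[0,\mu\cdot x]$$
to the sender's expected utility $u^{\rm s}(\phi)$. Let $\mathrm{OPT}:=\max_\phi u^{\rm s}(\phi)$.

### 2.2 Learning in Bayesian persuasion

In round $t$, the sender commits to $\phi_t$, observes an independent state $\theta^t\sim\mu$, sends a signal, and observes the action $a^t$. The regret is
$$R_T:=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tu^{\rm s}(\phi_t).$$
The entries of $\mu$ and $u$ are fractions with at most $B_\mu$ and $B_u$ bits, where $B_\mu+B_u\le B$. The sender knows $n,d,B,T$ and $u^{\rm s}$, and nothing else about $\mu$ or $u$. All constants in asymptotic notation are absolute, unless a parameter is declared fixed.

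## 3 Warm-up: Only cheap slices matter

Observing the response to a slice of probability $p$ takes about $1/p$ rounds, while ignoring such slices loses about $pT$. An explore-then-commit algorithm balances these costs, so its number of queries ends up in the coefficient of $\sqrt T$. We use *prices* instead to decide what is worth observing.

Let $y\in\mathbb R^d_+$ be a price vector. Since the slices of a scheme sum to $\mathbf 1$,
$$U(x)\le y\cdot x+\kappa\ \text{ for all }x\in\Delta\quad\Longrightarrow\quad\mathrm{OPT}\le y\cdot\mathbf 1+d\kappa.\tag{1}$$
For $\kappa\ge0$, the inequality on the left is automatic wherever $y\cdot x\ge\mu\cdot x$. Hence only cheap slices need checking. Prices will change over time, so we need one small set of checkpoints that serves every $y$.

Fix an integer $L\ge1$ and let $\varepsilon:=2^{-L}$. The *grid* of a segment $[p,q]$ consists of the $2L-1$ points $(1-\lambda)p+\lambda q$ for which $\lambda$ or $1-\lambda$ belongs to $\{2^{-1},\dots,2^{-L}\}$. A single point is its own grid. Sets of dimension at least two have an empty grid.

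**Definition 1 (Landmark).** If the actions in a nonempty set $A$ tie at $z\in\Delta$, let
$$\Lambda(A,z):=\{x\in\Delta:\operatorname{supp}x\subseteq\operatorname{supp}z,\ \ w_a\cdot x=w_b\cdot x\ \ \forall a,b\in A\}.$$
The set $A$ *marks* $z$ if $z$ is in the grid of $\Lambda(A,z)$. The point $z$ is an *$S$-landmark* if $\mathrm{BR}_S(z)$ marks $z$.

Thus landmarks are the vertices of the regions $C_a^S$, together with geometrically spaced points on their edges. Call two distinct actions $a,b$ *adjacent* if $C_a$ and $C_b$ have dimension $d-1$ and their intersection has dimension $d-2$.

**Lemma 1.** *If $|S|=n-1$, there are at most $6LK\min\{n,d\}$ $S$-landmarks. Moreover, at most $3K$ pairs of actions are adjacent.*

**Lemma 2.** *Let $y\ge0$ satisfy $y\cdot\mathbf 1\le1$, and define*
$$X_y:=\{x\in\Delta:y\cdot x+2\varepsilon\le\mu\cdot x\},\qquad Y_y:=\{x\in\Delta:y\cdot x<4\mu\cdot x\}.$$
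*For every $S$ and $a\in S$, each point of $C_a^S\cap X_y$ is a convex combination of $S$-landmarks in $C_a^S\cap Y_y$.*

Vertices alone would not give Lemma 2, because a cheap point can lie on an edge whose far end is very expensive.

## 4 Learning to persuade at an additive price

Algorithm 1 maintains a set of *probes*, which are slices whose answers would advance its knowledge. It values a probe at four times the largest possible payoff. A linear program then decides which probes are worth sending.

> **Algorithm 1** `Optimistic-Persuasion`
>
> Set $L:=\lceil\log_2(dT)\rceil$ and $J:=1+\lceil\log_{6/5}(6ndBT)\rceil$. For $t=1,\dots,T$:
>
> 1. Compute the set $\mathcal P$ with `Find-Probes`.
> 2. Commit to $\phi_t:=$ `Build-Scheme`$(\mathcal P,\widehat\mu_t)$. Here $\widehat\mu_t$ is the empirical distribution of the past states, and $\widehat\mu_1$ is uniform.
> 3. Send a signal, observe $a^t$, and run `Update`.

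**Theorem 1.** *The regret of Algorithm 1 satisfies*
$$R_T\le8\sqrt{dT}+96\,ndB+O\big(K\min\{n,d\}\log T\big).$$
*In particular, $R_T=O(\sqrt{dT}+ndB+K\log^2K)$.*

Since $\min\{T,ndB\}\le\sqrt{ndBT}$ and $K\le\binom{d+n}d$, Theorem 1 implies the earlier bound for all values of the parameters.

### 4.1 Step 1: `Find-Probes`

Let $\mathcal W$ be the set of $n\times d$ matrices with distinct rows whose entries are nonnegative fractions with numerator and denominator below $2^B$. It contains the true matrix $(w_a)_a$, and $\log_2|\mathcal W|\le2ndB$. The algorithm keeps a set $V$ of surviving matrices, initially $\mathcal W$.

Consider all hyperplanes $\{x:(w'_a-w'_b)\cdot x=0\}$ with $w'\in\mathcal W$ and $a\ne b$. Within the relative interior of $\Delta$, a *cell* is a connected component of the set of points on none of them. A *wall* is a component of the set of points on exactly one of them. Each wall separates two cells, and each matrix prescribes a single best response throughout each cell.

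The *label* of a cell is an action prescribed there by the largest number of matrices in $V$. A *border* is a wall whose two cells have different labels, say $a$ and $b$. Its *claim* is the triple $(a,b,H)$, where $H$ is the closed halfspace bounded by the wall's hyperplane on the side labeled $a$. We identify $(a,b,H)$ with $(b,a,-H)$. The claim is *true* if $a,b$ are adjacent and $H=\{x:(w_a-w_b)\cdot x\ge0\}$, and *false* otherwise.

Every claim has a score, initially zero, and is *accepted* once its score reaches $J$. A border is *disputed* if its claim has not been accepted.

A cell or wall is *at* $z\in\Delta$ if its closure contains $z$. Let $A(z)$ be the set of labels of the cells at $z$. Let $\widehat\Lambda(z)$ be the set of $x\in\Delta$ that have $\operatorname{supp}x\subseteq\operatorname{supp}z$ and lie on the hyperplane of every border at $z$. The point $z$ is *ready* if no border at $z$ is disputed and $z$ is in the grid of $\widehat\Lambda(z)$.

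The algorithm also keeps lists of *confirmed* points and of *read* points, both initially empty. If every pair of actions occurs in some accepted claim, then $\mathcal P:=\varnothing$. Otherwise $\mathcal P$ consists of three types of probes:

1. every point of a disputed border;
2. every point of a cell at a ready, unconfirmed point $z$, with one such $z$ attached to the probe;
3. every confirmed point that has not been read.

A point that qualifies in several ways is assigned one of them arbitrarily.

### 4.2 Step 2: `Build-Scheme`

Let $D_a$ be the polyhedral cone of slices at which $a$ is a best response under *every* matrix in $V$. Let $\operatorname{cone}(\mathcal P)$ be the set of finite nonnegative combinations of probes, including $0$. Consider the program
$$\begin{aligned}\mathrm{val}(\widehat\mu):=\sup\ &\sum_\theta\widehat\mu_\theta\Big(4x^0_\theta+\sum_{a}x^a_\theta\,u^{\rm s}_\theta(a)\Big)\\ \text{s.t. }&x^0\in\operatorname{cone}(\mathcal P),\quad x^a\in D_a\ \ \forall a\in\mathcal A,\quad x^0+\sum_ax^a\le\mathbf 1.\end{aligned}\tag{2}$$

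Take a feasible solution within $\varepsilon$ of the supremum, and write $x^0$ as a sum of positive multiples of probes. The scheme consists of these *probe slices*, the slices $x^a$, and the remainder needed to sum to $\mathbf 1$.

Each probe slice $x$ of type 1 is further split as $x=x^++x^-$. The two parts satisfy $x^\pm\ge x/3$, and their normalizations lie in the two cells next to the border. Since $x$ is strictly positive, it suffices to move $x/2$ slightly in the two normal directions.

We write $p_t:=\mu\cdot x^0$ for the probability that a probe slice is sent in round $t$.

### 4.3 Step 3: `Update`

This step acts only if a probe slice was sent. It first deletes from $V$ all matrices under which $a^t$ is not a best response to that slice. For types 1 and 2, the round is a *mistake* if $a^t$ differs from the label that the slice's cell had at the start of the round. Then:

- **Type 1.** The score of the border's claim falls by $3$ after a mistake and rises by $1$ otherwise. If $(a,b,H)$ becomes accepted, every $w'$ with $\{x:(w'_a-w'_b)\cdot x\ge0\}\ne H$ is deleted from $V$.
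- **Type 2.** If there was no mistake, the attached point $z$ becomes confirmed.
- **Type 3.** The point becomes read.

If $V$ ever becomes empty, the algorithm plays arbitrarily from then on.

**Definition 2 (Clean and productive rounds).** A round is *clean* if no false claim was accepted before it. A clean round is *productive* if a probe slice is sent, unless the probe has type 1, its claim is false, and no mistake occurs.

In a clean round, $V$ contains the true matrix. Theorem 1 follows from two lemmas. The first charges the loss of a round to $p_t$.

**Lemma 3.** *In every clean round,*
$$\mathrm{OPT}-u^{\rm s}(\phi_t)\le4p_t+4\|\widehat\mu_t-\mu\|_1+3d\varepsilon.$$

To prove it, we take dual prices $y$ for (2) under the true prior. The bonus ensures that $Y_y$ contains no probe. Hence all landmarks in $Y_y$ have already been checked, and Lemma 2 allows us to apply (1).

The second lemma limits the total amount of probing.

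**Lemma 4.** *Let $N:=8ndB+3KJ+24LK\min\{n,d\}$.*

1. *There are at most $N$ productive rounds.*
2. *Given the past, a clean round is productive with probability at least $p_t/3$.*
3. *The probability that a false claim is ever accepted is at most $6ndB\,(5/6)^{J-1}$.*

The terms of $N$ add up because a confirmed point is a landmark of the *true* instance. Later changes to the labels never force it to be checked again. Both lemmas hold for all integers $L,J\ge1$.

## 5 Lower bounds on the three terms

Throughout this section, $n,d\ge3$ and
$$B\ge C\big(\min\{n,d\}\log(n+d)+\log T\big)\tag{3}$$
for a sufficiently large absolute constant $C$.

**Theorem 2.** *Under (3), every algorithm has an instance on which*
$$R_T=\Omega\Big(\min\{T,\sqrt{dT}+ndB\}+\min\{T/d,K\}\Big).$$

Consequently, under (3) and for $T\ge ndB+dK$, the minimax regret lies between $\Omega(\sqrt{dT}+ndB+K)$ and $O(\sqrt{dT}+ndB+K\log^2K)$. The three terms come from estimating the prior, locating $\Omega(nd)$ thresholds exactly, and searching the vertices of a dual cyclic polytope.

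A rare state can force this last search to be repeated at many scales.

**Theorem 3.** *Suppose also that $d$ is odd, $d\le n$, and $X:=T/(dK)$ exceeds a sufficiently large constant. Then every algorithm has an instance on which $R_T=\Omega(K\log X/\log\log X)$.*

For example, take $d=5$, $T=K^2$, and $B=\Theta(\log n)$ satisfying (3). Then $\sqrt{dT}+ndB+K=O(K)$, while the minimax regret is between $\Omega(K\log K/\log\log K)$ and $O(K\log K)$.

## 6 The sample complexity of learning to persuade

**Theorem 4.** *For $\gamma,\eta\in(0,1)$, a variant of Algorithm 1 returns a scheme of value at least $\mathrm{OPT}-\gamma$, with probability at least $1-\eta$, within*
$$O\left(\frac{d+\log(1/\eta)}{\gamma^2}+\frac{ndB+K\min\{n,d\}\log\frac{ndB}{\gamma\eta}}{\gamma}\right)$$
*rounds.*

The corresponding proof of Bacchiocchi et al. (2024) gives $n^2d^2/\gamma^2+n^3\big(d^8B+d\binom{d+n}d\big)/\gamma$, up to logarithms. Theorem 4 reduces both terms.

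# Appendix

Appendices A–D contain the proofs for Sections 3–6, respectively.

## A Omitted proofs from Section 3

We use the upper bound theorem in its dual form (McMullen, 1970). A $d$-dimensional polytope with at most $d+m$ facets has at most
$$F:=\binom{m+\lfloor d/2\rfloor}{m}+\binom{m+\lceil d/2\rceil-1}{m}$$
vertices and at most $dF/2$ edges.

**Proof of Lemma 1.** The cone $\{(x,s):x\ge0,\ s\ge w_a\cdot x\ \forall a\in S\}$ is full-dimensional and lies in $\mathbb R_+^{d+1}$. Its section by $\mathbf 1\cdot x+s=1$ is a $d$-polytope with at most $d+n-1$ facets.

For $z\in\Delta$, consider the smallest face of the cone containing $(z,\max_{a\in S}w_a\cdot z)$. Its linear span is defined by the constraints that are tight at this point. The span therefore projects bijectively onto the span of $\Lambda(\mathrm{BR}_S(z),z)$. So every landmark corresponds to a vertex or an edge of the polytope. A vertex accounts for at most one landmark, and an edge for at most $2L-1$.

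With $m=n-1$ and $k=\lfloor d/2\rfloor\ge d/3$, the number of landmarks is at most
$$F+(2L-1)\frac{dF}2\le dLF\le2dL\binom{n-1+k}{k}=\frac{2dnLK}{n+k}\le6LK\min\{n,d\}.$$

If $d\ge4$, there are only $\binom n2\le K$ pairs of actions. If $d\le3$, the adjacency graph is planar, so it has at most $3n\le3K$ edges. ∎

**Proof of Lemma 2.** If $z$ is in the relative interior of a face $E$ of $C_a^S$, then $\Lambda(\mathrm{BR}_S(z),z)=\operatorname{aff}(E)\cap\Delta$. Hence the vertices of $C_a^S$ are landmarks. For an edge $E$, so are the grid points of $\operatorname{aff}(E)\cap\Delta$ that lie in the relative interior of $E$.

The polytope $C_a^S\cap X_y$ is obtained from $C_a^S$ by adding one inequality. Each of its vertices $x$ is therefore a vertex of $C_a^S$ or lies on an edge $E$ of $C_a^S$. It suffices to treat such $x$. The first case is immediate, since $X_y\subseteq Y_y$.

In the second case, the grid cuts $[p,q]:=\operatorname{aff}(E)\cap\Delta$ into closed intervals. Let $I$ be one that contains $x$. The endpoints of $I\cap E$ are landmarks in $C_a^S$, and $x$ lies between them.

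Two parameters $\lambda,\lambda'\le1/2$ in the same grid interval satisfy $\lambda'\le2\lambda+\varepsilon$ and $1-\lambda'\le2(1-\lambda)$. The other half of the segment is symmetric. Thus each endpoint $z$ of $I\cap E$ satisfies $z\le2x+\varepsilon\mathbf 1$ and $x\le2z+\varepsilon\mathbf 1$. It follows that
$$y\cdot z\le2y\cdot x+\varepsilon\le2\mu\cdot x-3\varepsilon\le4\mu\cdot z-\varepsilon,$$
so $z\in Y_y$. ∎

## B Omitted proofs from Section 4

We first show that, away from disputed borders, the labels are the true best responses within a subset of the actions.

**Lemma 5.** *Consider a clean round. Let $Y\subseteq\Delta$ be nonempty, convex, and open in $\Delta$, and suppose that it meets no disputed border. Let $S$ be the set of labels of the cells meeting $Y$, and let $z\in Y$.*

1. *A cell with label $a$ that meets $Y$ is contained in $C_a^S$.*
2. *$A(z)=\mathrm{BR}_S(z)$.*
3. *$\widehat\Lambda(z)=\Lambda(A(z),z)$.*
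4. *If $a,b\in A(z)$ are distinct and no accepted claim concerns this pair, then $\Lambda(A(z)\setminus\{b\},z)=\Lambda(A(z),z)$.*

**Proof.** Any two cells meeting $Y$ can be joined by a *generic* segment in $Y$, that is, one that meets only cells and walls. Every border it crosses has an accepted claim, which is true because the round is clean.

(1) Take a generic segment from a point $x$ of the given cell to a cell labeled $c\in S\setminus\{a\}$. Let $a=c_0,c_1,\dots,c_j=c$ be the successive labels along it. The linear form $w_{c_{i-1}}-w_{c_i}$ vanishes at the $i$-th change of label and is positive just before it. It is therefore positive at $x$. Summing over $i$ gives $w_a\cdot x>w_c\cdot x$, and this sign is constant on the cell.

(2) Every cell at $z$ meets $Y$, so part 1 gives $A(z)\subseteq\mathrm{BR}_S(z)$. Conversely, let $c\in\mathrm{BR}_S(z)$, and take $x\in Y$ in a cell labeled $c$. Then $c$ is the unique best action in $S$ on the half-open segment $(z,x]$. It is therefore the unique best action in $S$ at some point of a cell at $z$. By part 1, that cell has label $c$.

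For the remaining parts, let $Y'\subseteq Y$ be a ball in $\Delta$ around $z$ that meets only cells and walls at $z$. Parts 1 and 2 apply to $Y'$, whose set of labels is $A:=A(z)$.

(3) The hyperplane of each border at $z$ is the true tie hyperplane of two actions in $A$. Generic segments in $Y'$ show that these pairs form a connected graph on $A$. The two systems of equations are therefore equivalent.

(4) Let $P:=C_a^{A\setminus\{b\}}$. It contains a cell, so it is full-dimensional. Take any cell meeting $P\cap Y'$, and join a cell labeled $a$ to it by a generic segment in $Y'$. Along this segment, $a$ is strictly better than every $c\in A\setminus\{a,b\}$.

A first change of label would occur at a border with a true, accepted claim on $a$ and some $c\in A\setminus\{a,b\}$. There $a$ and $c$ would tie, which is impossible. So the cell has label $a$. By part 1 and continuity, $(w_a-w_b)\cdot x\ge0$ on $P\cap Y'$.

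Now let $x\in\Lambda(A\setminus\{b\},z)$. For small $s>0$, both points $z\pm s(x-z)$ lie in $P\cap Y'$. Since $(w_a-w_b)\cdot z=0$, we obtain $(w_a-w_b)\cdot x=0$. Thus $x\in\Lambda(A,z)$. The reverse inclusion is trivial. ∎

**Proof of Lemma 3.** We first prove that
$$\mathrm{val}(\mu)\ge\mathrm{OPT}-2d\varepsilon.\tag{4}$$

The set $\mathcal P$ is a finite union of cells, walls and points, so the closure of $\operatorname{cone}(\mathcal P)$ is finitely generated. Passing to this closure does not change the supremum in (2): scale a solution down slightly, then perturb $x^0$. Linear programming duality now gives $y\ge0$ with
$$y\cdot\mathbf 1=\mathrm{val}(\mu),\qquad y\cdot x\ge v_a\cdot x\ \ (x\in D_a),\qquad y\cdot x\ge4\mu\cdot x\ \ (x\in\mathcal P).$$
If $y\cdot\mathbf 1>1$, then (4) is trivial. If every pair of actions occurs in an accepted claim, all surviving matrices have the true best responses. In that case $U(x)\le y\cdot x$ everywhere, and (1) gives (4).

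Otherwise, the set $Y_y$ is convex, is open in $\Delta$, contains $\mathbf 1/d$, and contains no probe. In particular, Lemma 5 applies to it. Let $S$ be its set of labels, and let $z\in Y_y$ be an $S$-landmark.

No disputed border is at $z$, because $Y_y$ is open. By parts 2 and 3 of Lemma 5, $z$ is ready. It is confirmed, since otherwise $Y_y$ would contain a probe of type 2. It is read, since otherwise it would be a probe of type 3. This has two consequences.

- When $z$ was confirmed, the response $c$ in some cell at $z$ was observed. That cell has had label $c$ ever since. Thus $c\in S\cap\mathrm{BR}(z)$, which implies $\mathrm{BR}_S(z)\subseteq\mathrm{BR}(z)$.
- When $z$ was read, the observed action $c'$ attained $U(z)$, and $z\in D_{c'}$ from then on. Thus $U(z)\le y\cdot z$.

Let $x\in X_y$ and $a\in\mathrm{BR}_S(x)$. By Lemma 2, $x=\sum_j\lambda_jz_j$ with $\lambda_j>0$, where the $z_j$ are $S$-landmarks in $C_a^S\cap Y_y$. Hence $a\in\mathrm{BR}(z_j)$ for every $j$.

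Let $c\in\mathrm{BR}(x)$ attain $U(x)$. The numbers $\lambda_j(w_a-w_c)\cdot z_j$ are nonnegative and have a nonpositive sum. So they all vanish, and $c\in\mathrm{BR}(z_j)$ for every $j$. Therefore
$$U(x)=\sum_j\lambda_j\,v_c\cdot z_j\le\sum_j\lambda_jU(z_j)\le y\cdot x.$$
For $x\in\Delta\setminus X_y$, we have $U(x)\le\mu\cdot x<y\cdot x+2\varepsilon$. Now (1) gives (4).

To finish, note that the bracket in the objective of (2) always lies in $[0,4]$. Under $\mu$, the chosen solution therefore has objective value at least $\mathrm{val}(\mu)-4\|\widehat\mu_t-\mu\|_1-\varepsilon$. This value equals $4p_t+\sum_av_a\cdot x^a$. The true matrix is in $V$, so $\sum_av_a\cdot x^a\le\sum_aU(x^a)\le u^{\rm s}(\phi_t)$. Combining these inequalities with (4) proves the lemma. ∎

**Proof of Lemma 4.** (1) An action other than the label is prescribed by at most half of $V$. Each mistake thus at least halves $V$, and clean rounds contain at most $2ndB$ mistakes.

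By Lemma 1, there are at most $3K$ true claims. Scores never exceed $J$. Hence at most $3KJ+6ndB$ clean rounds probe a true claim without a mistake.

It remains to count confirmations and readings. Marking is monotone: if $A$ marks $z$ and the actions in $A'\supseteq A$ tie at $z$, then $A'$ marks $z$. Indeed, $\Lambda(A',z)$ is the intersection of $\Lambda(A,z)$ with a linear subspace through $z$, so it equals $\Lambda(A,z)$ or $\{z\}$.

Consider the last clean round in which a point is confirmed. At its start, some pair $\{a,b\}$ occurs in no accepted claim. The same holds for this pair in all earlier rounds.

Suppose that $z$ is confirmed in a clean round, and let $A:=A(z)$ at the start of that round. Apply Lemma 5 to a small ball around $z$. It shows that the actions in $A$ tie at $z$ and that $A$ marks $z$. One of them is the observed response in a cell at $z$, so $A\subseteq\mathrm{BR}(z)$.

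If $a\notin A$, monotonicity makes $z$ an $(\mathcal A\setminus\{a\})$-landmark. If $a\in A$, then $A\setminus\{b\}$ marks $z$, either trivially or by part 4 of Lemma 5. In this case $z$ is an $(\mathcal A\setminus\{b\})$-landmark. By Lemma 1, clean rounds contain at most $12LK\min\{n,d\}$ confirmations, and at most as many readings. The counts add up to $N$.

(2) Suppose that the true responses on both sides of a border equal the labels. Then the two actions are adjacent and tie on the wall, so the claim is true. For a false claim, at least one of $x^+,x^-$ therefore causes a mistake. Each of them carries at least a third of the probability of $x$. All other probe slices are productive whenever they are sent.

(3) By the same argument, the expected number of clean rounds that probe a false claim is at most three times the expected number of mistakes in clean rounds. It is thus at most $6ndB$.

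For a fixed false claim, $(6/5)^{\text{score}}$ is a nonnegative supermartingale, because
$$\tfrac23\cdot\tfrac65+\tfrac13\left(\tfrac56\right)^3<1.$$
After the claim's first probe, its score is at most $1$. By the maximal inequality for nonnegative supermartingales, it then reaches $J$ with conditional probability at most $(5/6)^{J-1}$. The first false claim to be accepted is first probed in a clean round. Summing over false claims gives the result. ∎

**Proof of Theorem 1.** The empirical distribution of $t\ge1$ samples satisfies
$$\mathbb E\|\widehat\mu_{t+1}-\mu\|_1\le\sum_\theta\sqrt{\mu_\theta/t}\le\sqrt{d/t}.\tag{5}$$
Hence $\sum_{t\le T}\mathbb E\|\widehat\mu_t-\mu\|_1\le2+2\sqrt{dT}$.

By Lemma 4, the expected sum of $p_t$ over clean rounds is at most $3N$. By the choice of $J$, the other rounds contribute at most $1$ to the regret. Since $d\varepsilon\le1/T$, Lemma 3 gives
$$R_T\le8\sqrt{dT}+12N+12.$$
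If $ndB>T$, the theorem follows from $R_T\le T$. Otherwise $L,J=O(\log T)$, which proves the first bound.

For the second bound, $K\ge2^{\min\{n,\lfloor d/2\rfloor\}}$ implies $\min\{n,d\}\le3\log_2K$. Apply the inequality $M\ln T\le2\sqrt T+2M\ln M$ with $M=K\min\{n,d\}$. ∎

## C Omitted proofs from Section 5

We specify the receiver's utilities in $[-3,1]$. The map $u\mapsto(u+3)/4$ brings them into $[0,1]$ without changing best responses. Ties that remain after favoring the sender go to the lowest index. Fix an algorithm, and let $R^*$ be its worst-case regret. Theorem 2 is the combination of the three bounds proved below.

### C.1 The term $\sqrt{dT}$

Let $k:=\lfloor(d-1)/2\rfloor$ and $1/\epsilon:=\max\{2,\lceil2\sqrt{T/k}\rceil\}$. There are $2k$ *bad* states $(i,s)$, with $i\in[k]$ and $s=\pm1$. The other one or two states are *good* and share prior mass $1/2$ equally. For $\sigma\in\{\pm1\}^k$, let $\mu_{(i,s)}:=(1+s\sigma_i\epsilon)/(4k)$.

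Action $a_1$ gives the receiver $1/4$ in good states and $-1/(2(1+s\sigma_i\epsilon))$ in state $(i,s)$. Action $a_2$ gives $0$. The other actions give distinct constants $-2-j/n$ in $[-3,-2]$. The sender earns $1$ from $a_1$ and $0$ otherwise. These instances use $O(\log(ndT))$ bits.

The receiver plays $a_1$ exactly when
$$\frac1{8k}\sum_{\theta\text{ bad}}x_\theta\le\frac14\sum_{\theta\text{ good}}\mu_\theta x_\theta.$$
This condition does not depend on $\sigma$, so the algorithm learns about $\sigma$ only through the states. Pooling the good states with the $k$ likelier bad states shows that $\mathrm{OPT}\ge(3+\epsilon)/4$.

In a given round, let $x$ be the sum of the slices that induce $a_1$, and let $\zeta_i:=x_{(i,1)}-x_{(i,-1)}\in[-1,1]$. Then $\sum_{\theta\text{ bad}}x_\theta\le k$, so the round's loss is at least $\frac\epsilon{4k}\sum_i(1-\sigma_i\zeta_i)$.

We conclude with Assouad's argument. Flipping $\sigma_i$ changes the prior by a KL divergence of $\frac\epsilon{2k}\ln\frac{1+\epsilon}{1-\epsilon}\le2\epsilon^2/k$. By Pinsker's inequality, the two laws of the history are within total variation $\epsilon\sqrt{T/k}\le1/2$. For uniform $\sigma$, this gives $\mathbb E[\sigma_i\zeta_i]\le1/2$. Therefore
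$$R^*\ge T\epsilon/8=\Omega(\min\{T,\sqrt{dT}\}).$$
In particular $R^*\ge1/16$, so additive constants can be absorbed in what follows.

### C.2 The term $ndB$

The remaining constructions have a *special* action $a_*$ that always pays the sender $1$. The other actions are *ordinary* and pay at most some $c<1$. A *hit* for an instance $I$ is a nonzero slice at which $a_*$ is a best response.

The *reference instance* of $I$ is obtained by setting the receiver's utility for $a_*$ to $-3$. We write $\mathbb P_0$ for probabilities in the reference instance.

**Lemma 6.** *If $\mathrm{OPT}(I)\ge c+\Gamma$ with $\Gamma>0$, then for every $t\le T$,*
$$R_T(I)\ge\Gamma t\cdot\mathbb P_0[\text{no hit for }I\text{ is sent in the first }t\text{ rounds}]-1.$$

**Proof.** The two runs can be coupled to agree until a hit is sent. A scheme that sends a hit with probability $p$ loses at least $\Gamma-p$ in $I$. Sum this over the rounds up to $t$ that are not preceded by a hit. The values of $p$ in these rounds have expected sum at most $1$, and all other rounds have nonnegative loss. ∎

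Let the states be $0,1,\dots,d-1$, with $\mu_0=1/2$ and the remaining mass spread equally. Put $m:=n-2$, $G:=m(d-1)$ and $\ell:=\lfloor B/4\rfloor\ge4$. For each of the $G$ *targets* $(j,\theta)\in[m]\times[d-1]$, draw $i_{j\theta}$ independently and uniformly from $\{0,\dots,2^\ell-1\}$. Set
$$\alpha_{j\theta}:=1-\frac{(j-1)2^\ell+i_{j\theta}}{m2^{\ell+1}}\in I_j:=\Big(1-\frac j{2m},\,1-\frac{j-1}{2m}\Big].$$

The ordinary actions $0,\dots,m$ pay the sender $0$. They give the receiver $u_0(j):=-j/G$, and $u_\theta(j):=\frac1m\sum_{i=1}^j\alpha_{i\theta}$ for $\theta\ge1$. Thus
$$(w_j-w_{j-1})\cdot x=\frac1{2G}\Big(\sum_{\theta\ge1}\alpha_{j\theta}x_\theta-x_0\Big).$$
The intervals $I_j$ are disjoint and decreasing, and the ratio $x_0/\sum_{\theta\ge1}x_\theta$ lies in at most one of them. So each nonzero slice has at most two possible ordinary responses as $\alpha$ varies.

Choose a target $(j,\theta)$ uniformly. Give $a_*$ the average receiver utility of actions $j-1$ and $j$, minus $1$ in the states outside $\{0,\theta\}$. The hits are exactly the positive multiples of $\alpha_{j\theta}e_0+e_\theta$, where $e_\theta$ denotes a unit vector. Hence $\mathrm{OPT}\ge1/4$. The instance uses $2\ell+O(\log(nd))\le B$ bits.

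Run the algorithm for $t:=\min\{T,\lfloor\ell G/16\rfloor\}$ rounds on the reference instance, which does not depend on the target. Fix the states and all random seeds, including those used to draw signals. As $\alpha$ varies, at most $2^t$ sequences of sent slices occur.

Each slice can hit at most one target, and only for one value of that target's parameter. Let $q:=\lceil G/4\rceil$. A union bound over sequences and over $q$-subsets of rounds gives
$$\mathbb P_0[\text{at least }q\text{ targets are hit}]\le2^t\binom tq2^{-\ell q}\le2^{-\ell q/2}\le\frac14.$$
Outside this event, fewer than a quarter of the targets are hit. So the chosen target is hit with probability at most $1/2$. Lemma 6 now gives $R^*\ge t/8-1$, and hence $R^*=\Omega(\min\{T,ndB\})$.

### C.3 The term $K$

**The reference instance.** Define
$$m:=n-1,\quad k:=\lfloor d/2\rfloor,\quad k':=k-\lfloor k/(2n)\rfloor,\quad h:=2k',\quad r:=d-h,$$
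$$M:=h+m,\qquad\delta:=(2M)^{-2\min\{n,d\}-3},\qquad\nu:=\delta/(8dT).$$
There are $r$ *rare* states, each of prior $\nu$. The *heavy* states $1,\dots,h$ share the remaining mass equally, so each has prior at least $1/(2d)$.

For an ordinary action $a\in[m]$, let $\tau_a:=M+h+a$. The receiver's utility is $0$ in rare states, and
$$u_\theta(a):=\frac{(-1)^{\theta+1}}{\tau_a-\theta}\qquad(\theta\in[h]).$$
The denominators lie between $M$ and $2M$. We write $u(a)$ for this vector in $\mathbb R^h$.

The sender earns $1/2$ from action $1$ in odd heavy states, from action $m$ in even heavy states, and from every ordinary action in rare states. All other ordinary payoffs are $0$. In the reference instance, full revelation is optimal and has value $1/2$.

**Many vertices.** Call $1<\dots<h<\tau_1<\dots<\tau_m$ the *nodes*. There are $\binom{k'+m}m$ sets that are unions of $k'$ disjoint pairs of consecutive nodes. One of them contains no action node, and $k'$ of them contain exactly one. Let $\mathcal Z$ be the family of the remaining sets. Since $m\ge2$, we have $|\mathcal Z|\ge\frac13\binom{k'+m}m$.

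For $Z\in\mathcal Z$, let $A_Z:=\{a:\tau_a\in Z\}$. For a distribution $\xi$ on $[h]$, define
$$g_Z(\xi):=\max_{a\in[m]}\xi\cdot u(a)-\frac1{|A_Z|}\sum_{a\in A_Z}\xi\cdot u(a)+\sum_{\theta\in Z\cap[h]}\xi_\theta\ \ge0.$$

**Lemma 7.**

1. *For each $Z\in\mathcal Z$, some $\xi$ has $g_Z(\xi)=0$.*
2. *For each $\xi$, at most one $Z\in\mathcal Z$ has $g_Z(\xi)\le\delta$.*
3. *If $g_Z(\xi)\le\delta$, then the odd states and the even states each have mass at least $1/6$ under $\xi$.*

**Proof.** (1) The polynomial $P(t):=\prod_{s\in Z}(t-s)$ is nonnegative at every node and vanishes exactly on $Z$. Let $Q(t):=\prod_{\theta\in[h]}(t-\theta)$ and $z_\theta:=P(\theta)/|Q'(\theta)|\ge0$. Since $Q'(\theta)$ has sign $(-1)^\theta$, partial fractions give
$$z\cdot u(a)=1-P(\tau_a)/Q(\tau_a).$$
This is at most $1$, with equality exactly for $a\in A_Z$. So $z\ne0$, and its normalization is the required $\xi$.

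For the other parts, let $\bar u:=\max_a\xi\cdot u(a)$. If $g_Z(\xi)\le\delta$, then $\bar u-\xi\cdot u(a)\le M\delta$ for all $a\in A_Z$.

(2) Suppose that $Z\ne Z'$ both qualify, and choose $h+1$ nodes from $Z\cup Z'$. Let $A$ be the set of actions chosen, and let $\Theta'$ be the set of heavy states *not* chosen. With $j:=|\Theta'|$, we have $|A|=j+1$, $j\le\min\{n,d\}$, and $\sum_{\theta\notin\Theta'}\xi_\theta\le2\delta$. The polynomial
$$\Phi(t):=\Big(\bar u-\sum_{\theta\in\Theta'}\frac{(-1)^{\theta+1}\xi_\theta}{t-\theta}\Big)\prod_{\theta\in\Theta'}(t-\theta)$$
has degree at most $j$. For $a\in A$, it satisfies $|\Phi(\tau_a)|\le(M+2)\delta(2M)^j\le\delta(2M)^{j+1}$.

Lagrange interpolation at these $j+1$ integers gives, for $\theta\in\Theta'$,
$$\xi_\theta\le|\Phi(\theta)|\le(j+1)\,\delta\,(2M)^{2j+1}.$$
Summing over states yields $1\le2\delta+M^2\delta(2M)^{2j+1}\le2\delta+1/4$, a contradiction.

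(3) Take distinct $a,b\in A_Z$, and let $c_\theta:=4M^2/((\tau_a-\theta)(\tau_b-\theta))\in[1,4]$. From $|\xi\cdot(u(a)-u(b))|\le M\delta$, we get
$$\Big|\sum_\theta(-1)^\theta c_\theta\xi_\theta\Big|\le4M^3\delta\le\frac16.$$
If one parity class has mass $p$, then $(1-p)-4p\le1/6$. Thus $p\ge1/6$. ∎

**Hiding the special action.** A *target* is a pair $(Z,\rho)$ with $Z\in\mathcal Z$ and $\rho$ a rare state. When $r=0$, a target is just $Z$. We have $\max\{1,r\}\ge\max\{1,k/(2n)\}\ge(n+k)/(3n)$, and
$$\binom{k'+m}m\ge\Big(\frac{k'}k\Big)^m\binom{k+m}m\ge\frac12\cdot\frac{nK}{n+k}.$$
Hence the number $G$ of targets is at least $K/18$.

For a target and an integer *level* $\lambda\in[2d,T]$, give $a_*$ the receiver utility
$$\frac1{|A_Z|}\sum_{a\in A_Z}u_\theta(a)-\mathbb 1[\theta\in Z]-\nu\lambda$$
in each heavy state $\theta$. Give it utility $1$ in state $\rho$ and $-1$ in the other rare states. When $r=0$, omit the term $\nu\lambda$. Since $|A_Z|\le\min\{n,d\}$, condition (3) provides enough bits.

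The action $a_*$ differs from every ordinary action. This is immediate unless $r=0$ and $Z$ contains no state. In that case it follows from Jensen's inequality in states $1$ and $2$, because $1/(\tau-2)$ is a strictly convex function of $1/(\tau-1)$.

For a slice $x$, let $\pi(x):=\sum_{\theta\in[h]}\mu_\theta x_\theta$. If $\pi(x)>0$, let $\xi$ be the posterior conditioned on a heavy state. Such a slice is a hit exactly when
$$\pi(x)\big(g_Z(\xi)+\nu\lambda\big)\le\nu\Big(x_\rho-\sum_{\rho'\ne\rho\text{ rare}}x_{\rho'}\Big).\tag{6}$$
When $r=0$, the condition is $g_Z(\xi)=0$ instead.

By Lemma 7(1), there is a slice on the heavy states with $g_Z(\xi)=0$ and $\pi(x)=1/\lambda$. Its entries are at most $1$, since $\lambda\ge2d$. After adding $e_\rho$ (if $r>0$), it is a hit. Using this slice and otherwise revealing the state shows that
$$\mathrm{OPT}\ge\frac12+\frac1{2\lambda}.\tag{7}$$

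**Hits are costly in the reference instance.** Call $x$ *regular* if $\nu\sum_{\rho\text{ rare}}x_\rho<\delta\pi(x)$. In any scheme, the irregular slices have total probability at most $2d\nu/\delta=1/(4T)$.

By (6) and Lemma 7(2), a regular slice hits at most one target. By Lemma 7(3), a regular hit satisfies
$$\tfrac12\mu\cdot x-U(x)\ge\pi(x)/12\ge\mu\cdot x/24$$
in the reference instance. The left side is nonnegative for every slice, and its sum over a scheme is the loss of that scheme. Therefore
$$R^*\ge\tfrac1{24}\,\mathbb E_0[\text{number of rounds sending a regular hit, for any target and level}].\tag{8}$$

**Hits are necessary.** Let $R:=\lceil R^*\rceil$, which is $O(R^*)$ by Appendix C.1. Suppose that $16R\lambda\le T$. By Lemma 6 and (7), each target is hit at level $\lambda$ within $16R\lambda$ rounds of the reference run with probability at least $3/4$. An irregular slice is ever sent with probability at most $1/4$. Thus
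$$\mathbb E_0[\text{number of regular level-}\lambda\text{ hits in the first }16R\lambda\text{ rounds}]\ge G/2.\tag{9}$$

Take $\lambda=2d$. Either $32dR>T$, or (8) and (9) give $R\ge G/48$. Hence $R^*=\Omega(\min\{T/d,K\})$. This completes the proof of Theorem 2. ∎

### C.4 Proof of Theorem 3

Use the instances of Appendix C.3. Under the present assumptions, $k'=k$ and $r=1$. We may suppose that $R\le K\ln X$, since otherwise there is nothing to prove. Define
$$\beta:=\lceil2304\ln X\rceil\ge128R/G,\qquad\lambda_i:=2d\beta^i,\qquad t_i:=16R\lambda_i.$$
Since $t_i\le32dK\beta^i\ln X$, we have $t_s\le T$ for some $s=\Omega(\log X/\log\log X)$.

By (6), a regular level-$\lambda$ hit satisfies $\mu\cdot x\le2\pi(x)\le2x_\rho/\lambda$. In any one round, such hits therefore have total probability at most $2/\lambda$. For $1\le i\le s$, the first $t_{i-1}$ rounds thus contain at most $32R/\beta\le G/4$ regular level-$\lambda_i$ hits in expectation.

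By (9), the rounds in $(t_{i-1},t_i]$ contain at least $G/4$ regular hits in expectation. These intervals are disjoint, so (8) gives
$$R^*\ge sG/96=\Omega(K\log X/\log\log X).\qquad∎$$

## D Omitted proof from Section 6

**Proof of Theorem 4.** Let $\alpha:=\gamma/19$. First observe $O((d+\log(1/\eta))/\gamma^2)$ states. By (5) and McDiarmid's inequality, their empirical distribution satisfies $\|\widehat\mu-\mu\|_1\le\alpha$ with probability at least $1-\eta/3$. Condition on this event.

Next run Algorithm 1 with the estimate fixed at $\widehat\mu$, and with
$$L:=\lceil\log_2(d/\alpha)\rceil,\qquad J:=1+\lceil\log_{6/5}(18ndB/\eta)\rceil.$$
Stop and return $\phi_t$ as soon as $\widehat\mu\cdot x^0\le2\alpha$.

By Lemma 4(3), all rounds are clean with probability at least $1-\eta/3$. If the algorithm stops in a clean round, then $p_t\le3\alpha$. Lemma 3 then bounds the loss by $12\alpha+4\alpha+3\alpha=\gamma$.

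A clean round in which the algorithm does not stop has $p_t>\alpha$. It is therefore productive with conditional probability at least $\alpha/3$. There are at most $N$ productive rounds. By comparison with a binomial variable and a Chernoff bound, the probability of $O((N+\log(1/\eta))/\alpha)$ clean rounds without stopping is at most $\eta/3$, for a suitable constant. Cap the run at this length. A union bound and the definition of $N$ complete the proof. ∎
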